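\documentclass[11pt]{article}
\usepackage{pslatex}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}

\newcommand{\nb}{\mathrm{nb}}
\newcommand{\Svec}{\mathbf{S}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\rvec}{\mathbf{r}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\qbase}{\overline{\mathbf{q}}}
\newcommand{\phat}{\hat{\pvec}}

\begin{document}
\title{Short Impossibility Proofs for Budget-Limited Market Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trader who faces a market scoring rule with a limited budget may be unable to bring the price all the way to her belief. Fortnow and Sami showed that, with three or more outcomes, no smooth quasiconcave scoring rule always leads her to take the price as far as she can afford along the straight line to that belief.

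We prove their theorem from a single inequality. The proof applies to every strictly proper scoring rule, with no continuity, differentiability or quasiconcavity assumption. We also give a short proof of their companion theorem for independent events. That proof needs continuity and quasiconcavity on some open set, but takes no derivatives.
\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction market is useful to the extent that its prices tell us what its traders believe. Under Hanson's market scoring rule~\cite{Han03}, a risk-neutral trader who trades once and has enough money sets the price equal to her belief. A trader with less money has to stop somewhere else, and we might hope that she stops on the way.

Consider a race among three candidates, run with the logarithmic scoring rule and priced at $(0.5, 0.25, 0.25)$. A trader believes $(0.1, 0.6, 0.3)$ and can afford to lose $\ln 2$. Her best trade takes the price to $(0.25, 0.5, 0.25)$. She thinks that the third candidate is underpriced, yet she leaves his price untouched. The new price is therefore not a mixture of the old price and her belief. Could a different scoring rule prevent this?

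Fortnow and Sami~\cite{FS12} showed that it could not, for rules that are continuous, differentiable and quasiconcave. Their main theorem treats unrestricted beliefs over three or more outcomes \cite[Theorem~4]{FS12}. A companion theorem treats beliefs under which two binary events are independent \cite[Theorem~10]{FS12}.

We give short, self-contained proofs of both. The idea for the main theorem is to choose the trade first and the trader afterwards. Under a strictly proper rule, every move between interior prices is the best trade of some trader, whose belief we can write down. Applying this to a move that leaves one price fixed reproduces the example above for every such rule. No regularity is needed, which settles, for unrestricted beliefs, the question in~\cite{FS12} of relaxing the smoothness assumptions. For independent events we keep continuity and quasiconcavity, and compare the choices of two traders who share a belief and can afford each other's reports.

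Section~\ref{sec:related} describes earlier work and what we take from it, and section~\ref{sec:model} sets up the model. The main theorem is proved in section~\ref{sec:3outcome} and its companion in section~\ref{sec:2dim}. Section~\ref{sec:discussion} gives an extension and notes the limits of the arguments.

\subsection{Related Work}\label{sec:related}
The model and both impossibility statements are due to Fortnow and Sami~\cite{FS12}. Their proofs perturb a trade until exactly one budget constraint binds, differentiate along a direction that keeps this constraint tight, and show that the first-order conditions cannot hold for all nearby beliefs.

The only other proof of the main theorem that we know is by Devanur, Dud\'{\i}k, Huang and Pennock \cite[Appendix~D]{DDHP15}. They study markets with general securities, given by a convex differentiable cost function with bounded loss. They characterize all optimal budget-limited trades through the Karush--Kuhn--Tucker conditions and the faces of the payoff polytope. To deduce the impossibility, they construct an optimal trade using the continuity of curves called Bregman perpendiculars, and then perturb the belief.

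Our Lemma~\ref{lemma:belief} is the scoring-rule form of the easy direction of their optimality conditions \cite[Lemma~3.1]{DDHP15}, for a single tight outcome. It is also an instance of Everett's observation~\cite{Eve63} that a maximizer of a Lagrangian solves a constrained problem, whatever the functions involved. A similar inequality, with two tight outcomes, appears in the proof of \cite[Theorem~7]{FS12}. Our contribution is to notice that this easy direction is all the theorem requires, once the trade is chosen before the belief. We never have to solve a given trader's problem or perturb a solution.

In section~\ref{sec:2dim} we keep two ideas from~\cite{FS12}: the midpoint lemma, which we reprove, and the use of a region in which one outcome determines the budget. In place of their differential calculation we use a revealed preference argument, in the manner of Samuelson~\cite{Sam38}.

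\section{Model}\label{sec:model}
\paragraph*{Outcomes and Beliefs}
An event has finitely many outcomes. Beliefs and reports lie in the simplex $\Delta$ of distributions over these outcomes. A point of $\Delta$ is {\em interior} if all its coordinates are positive, and $\evec_X$ denotes the point mass on outcome $X$. Independent events are introduced in section~\ref{sec:2dim}.

\paragraph*{Scoring Rules}
A scoring rule $\Svec$ gives the report $\qvec$ a score $S_X(\qvec)$ in each outcome $X$, so that its expected score under belief $\pvec$ is $\pvec\cdot\Svec(\qvec)$. Scores are finite at interior reports. A boundary report may score $-\infty$, as under the logarithmic rule; such a report is never affordable below and can be ignored. The rule is {\em strictly proper} if $\pvec\cdot\Svec(\pvec) > \pvec\cdot\Svec(\rvec)$ for every interior $\pvec$ and every $\rvec\neq\pvec$.

\paragraph*{Trades and Budgets}
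The market stands at an interior reference point $\qbase$. A trader who moves it to $\qvec$ receives $S_X(\qvec)-S_X(\qbase)$ if outcome $X$ occurs.

\begin{definition}
The {\bf natural budget} of the move from $\qbase$ to $\qvec$ is its largest possible loss,
\[
  \nb(\qbase,\qvec) = \max_X \,[S_X(\qbase)-S_X(\qvec)].
\]
An outcome that attains the maximum is a {\bf worst outcome} of the move.
\end{definition}

Under a strictly proper rule, a move to $\qvec\neq\qbase$ has positive expected loss under the belief $\qbase$, so $\nb(\qbase,\qvec)>0$. A trader with budget $b$ can {\em afford} $\qvec$ if $\nb(\qbase,\qvec)\le b$. A report is {\em optimal} for her if it maximizes her expected score among the reports she can afford.

\begin{definition}\label{def:truthful}
A scoring rule is {\bf budget-constrained truthful} if it is strictly proper and the following holds for every interior belief $\pvec$, interior reference point $\qbase$ and budget $b>0$: among the mixtures $\alpha\pvec+(1-\alpha)\qbase$ with $\alpha\in[0,1]$, there is an affordable one with largest $\alpha$, and it is an optimal report.
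\end{definition}

Fortnow and Sami require this mixture to be {\em the} optimal report. Their requirement implies ours, including strict properness: take $\qbase=\pvec$ and a budget large enough to afford the competing report. Ruling out Definition~\ref{def:truthful} therefore rules out theirs, and shows that favorable tie-breaking would not help.

\section{Impossibility for unrestricted distributions}\label{sec:3outcome}
We begin by finding a trader who wants to make a given move. Her belief is the destination of the move, pushed slightly away from a worst outcome.

\begin{lemma}\label{lemma:belief}
Let $\Svec$ be strictly proper, let $\qbase\neq\qvec$ be interior, and let $X$ be a worst outcome of the move from $\qbase$ to $\qvec$. Put
\[
  b=\nb(\qbase,\qvec), \qquad \pvec=\qvec+\epsilon(\qvec-\evec_X),
\]
with $\epsilon>0$ small enough that $\pvec$ is an interior distribution. Then $\qvec$ is the unique optimal report for belief $\pvec$, reference point $\qbase$ and budget $b$.
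\end{lemma}
\begin{proof}
The report $\qvec$ is affordable. Any other affordable report $\rvec$ has $S_X(\rvec)\ge S_X(\qbase)-b=S_X(\qvec)$, so
\begin{equation}\label{eq:main}
  \pvec\cdot[\Svec(\qvec)-\Svec(\rvec)]
  \;=\;(1+\epsilon)\,\qvec\cdot[\Svec(\qvec)-\Svec(\rvec)]
  \;+\;\epsilon\,[S_X(\rvec)-S_X(\qvec)]\;>\;0,
\end{equation}
the first term being positive by strict properness.
\end{proof}

It remains to pick the move.

\begin{theorem}\label{thm:main}
Let $\Svec$ be a strictly proper scoring rule over three or more outcomes. For every interior $\qbase$, there are an interior belief $\pvec$ and a budget $b>0$ for which the optimal report is unique and is not a mixture of $\qbase$ and $\pvec$. In particular, no scoring rule over three or more outcomes is budget-constrained truthful.
\end{theorem}
\begin{proof}
Fix an outcome $Z$. Shift a little probability between two other outcomes to obtain an interior $\qvec\neq\qbase$ with $q_Z=\overline{q}_Z$. Lemma~\ref{lemma:belief} gives $\pvec=\qvec+\epsilon(\qvec-\evec_X)$ and $b>0$ for which $\qvec$ is the unique optimal report.

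The $Z$-coordinate of $\evec_X$ is $0$ or $1$, while $0<q_Z<1$, so $p_Z\neq q_Z=\overline{q}_Z$. Hence every mixture of $\qbase$ and $\pvec$, other than $\qbase$ itself, changes the probability of $Z$. The report $\qvec$ does not change it, so $\qvec$ is not such a mixture.
\end{proof}

This proves \cite[Theorem~4]{FS12} without its three technical conditions. The example in the introduction is this construction with $\epsilon=1/5$.

\section{Impossibility for independent events}\label{sec:2dim}
Now let the outcome have two or more components, each with at least two possible values, and suppose that traders regard the components as independent. A belief or report $\pvec$ lists one marginal distribution per component. Thus $\Delta$ becomes a product of simplices, of dimension at least two, and mixtures are taken marginal by marginal. Open sets are relative to the affine hull of $\Delta$. The case stated in~\cite{FS12} is that of two binary components, where $\Delta$ is a square.

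We write $\phat$ for the product distribution with marginals $\pvec$. The definitions of section~\ref{sec:model} carry over, with expected score $\phat\cdot\Svec(\qvec)$. The score may depend on the joint outcome in any way.

We cannot use Lemma~\ref{lemma:belief} here, because pushing a product distribution away from an outcome destroys independence. Instead we use two of the three conditions of~\cite{FS12}. We assume that, on some open ball $W$ in the interior of $\Delta$, each $S_X$ is continuous and is {\em quasiconcave} in their sense:
\[
  S_X\!\left(\tfrac12\qvec+\tfrac12\rvec\right)\ge\min\{S_X(\qvec),S_X(\rvec)\},
  \quad\mbox{with equality only if } S_X(\qvec)=S_X(\rvec).
\]
Quasiconcavity is used only in the following lemma, which is \cite[Lemma~2]{FS12}.

\begin{lemma}\label{lemma:midpoint}
Let $\Svec$ be budget-constrained truthful, and continuous and quasiconcave on $W$. If $\qvec$ is the midpoint of distinct points $\qbase,\pvec\in W$, then $\qvec$ is optimal for belief $\pvec$, reference point $\qbase$ and budget $\nb(\qbase,\qvec)$.
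\end{lemma}
\begin{proof}
It suffices to show that no mixture with $\alpha>\frac12$ is affordable. Let $X$ be a worst outcome of the move from $\qbase$ to $\qvec$, and put $f(t)=S_X(t\pvec+(1-t)\qbase)$, so that $f(0)>f(\frac12)$. An affordable $\alpha>\frac12$ would have $f(\alpha)\ge f(\frac12)$. The leftmost minimizer $s$ of $f$ on $[0,\alpha]$ would then be neither $0$ nor $\alpha$. For small $h>0$ we would have $f(s-h)>f(s)$ and $f(s+h)\ge f(s)$, which quasiconcavity forbids.
\end{proof}

\begin{theorem}\label{thm:2dim}
For two or more independent components, no scoring rule that is continuous and quasiconcave on an open ball $W$ in the interior of $\Delta$ is budget-constrained truthful.
\end{theorem}
\begin{proof}
Suppose that $\Svec$ is such a rule and is truthful. Let $M$ be the set of moves $(\qbase,\qvec)$ for which $\qbase$ and $2\qvec-\qbase$ are distinct points of $W$; it is open and nonempty. Choose a move in $M$ with the fewest worst outcomes, and let $X$ be one of them. Nearby moves gain no worst outcome, by continuity, and so lose none, by minimality. Hence there are open balls $U,V$ with $U\times V\subseteq M$ and
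\begin{equation}\label{eq:worst}
  \nb(\qbase,\qvec)=S_X(\qbase)-S_X(\qvec)\qquad\mbox{for all }\qbase\in U,\ \qvec\in V.
\end{equation}

Take a circle in $V$ whose diameter is less than the radius of $U$. The difference between the values of $S_X$ at two antipodal points is negated by a half turn, so by continuity some antipodal pair $\qvec\neq\rvec$ has $S_X(\qvec)=S_X(\rvec)$. By~(\ref{eq:worst}), these two reports need the same budget from every reference point in $U$. By the choice of diameter, the balls $2\qvec-U$ and $2\rvec-U$ meet in a nonempty open set $N$.

Fix a belief $\pvec\in N$. From the reference point $2\qvec-\pvec\in U$, with just enough budget to reach $\qvec$, the report $\qvec$ is optimal by Lemma~\ref{lemma:midpoint}, and $\rvec$ is affordable. So $\phat\cdot\Svec(\qvec)\ge\phat\cdot\Svec(\rvec)$. The reference point $2\rvec-\pvec\in U$ gives the reverse inequality in the same way.

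Thus $\phat\cdot[\Svec(\qvec)-\Svec(\rvec)]$, a polynomial in $\pvec$, vanishes on the open set $N$ and hence on all of $\Delta$. At $\pvec=\qvec$, this contradicts strict properness.
\end{proof}

This proves \cite[Theorem~10]{FS12} without differentiability.

\section{Discussion}\label{sec:discussion}
\paragraph{Markets for expected values}
The argument of section~\ref{sec:3outcome} also covers general securities, the setting considered in~\cite{DDHP15}. Give each outcome $X$ a payoff vector $\vvec_X$, and let reports and mean beliefs range over the convex hull of these vectors, assumed to have dimension at least two. Suppose that $S_X(\qvec)=A_{\qvec}(\vvec_X)$ for an affine function $A_{\qvec}$, and that $A_{\qvec}(\qvec)>A_{\rvec}(\qvec)$ whenever $\qvec$ is in the relative interior and $\rvec\neq\qvec$.

Choose $\qbase\neq\qvec$ in the relative interior, on a line that misses the finitely many payoff vectors. With $X$ a worst outcome and $b=\nb(\qbase,\qvec)$, put $\pvec=\qvec+\epsilon(\qvec-\vvec_X)$ for small $\epsilon>0$. As in~(\ref{eq:main}), every affordable $\rvec\neq\qvec$ satisfies
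\[
  A_{\qvec}(\pvec)-A_{\rvec}(\pvec)
  =(1+\epsilon)[A_{\qvec}(\qvec)-A_{\rvec}(\qvec)]+\epsilon[S_X(\rvec)-S_X(\qvec)]>0.
\]
So $\qvec$ is the unique optimal report. The belief $\pvec$ is off the line through $\qbase$ and $\qvec$, because $\vvec_X$ is, so $\qvec$ is not a mixture of $\qbase$ and $\pvec$.

\paragraph{Separable rules}
If each component in section~\ref{sec:2dim} is paid by its own strictly proper rule and the payments are added, the expected score is affine in the marginals. The previous argument then applies, and the impossibility needs no regularity assumption.

\paragraph{Limitations and open questions}
For general non-separable rules on independent events, our proof uses continuity and quasiconcavity. We leave open whether strict properness alone suffices there. We have treated only the two straight-line impossibility theorems of~\cite{FS12}. Their result that an open set of beliefs can share one optimal report, and their Scaled Scoring Mechanism, are separate results that we do not revisit.

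\end{document}
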